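\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\xhat}{\hat{\bm x}}
\newcommand{\Chat}{\hat{\mathbf C}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\RPC}{\mathrm{RPC}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{The speciation cascade in long-range correlated landscapes:\\
Exact law, Larkin times and denoising error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
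A diffusion model that generates hierarchical data has to choose a branch at every level of the hierarchy. Garnier-Brun, Biroli, M\'ezard and Bouchaud recently described these choices for the Gibbs measure of a long-range correlated random potential, by scaling arguments and by treating the splits of the Parisi tree as independent. Here we solve this speciation cascade exactly and rigorously, throughout the glassy phase. The limiting overlap law of any number of cloned trajectories has an explicit density with respect to the equilibrium law. Although the data are spherical, this density is given by the Parisi equation for Ising spins. We deduce the exact rate at which each level is decided, which changes form at the Parisi level $1/2$. In a typical sample at strong disorder, a level is decided abruptly, at a random multiple of the Larkin scale whose distribution we find. Finally, we obtain the optimal denoising error uniformly over all noise levels. The independent-split formula is always a lower bound and is asymptotically exact well before the end of the cascade. For Hurst exponent $1/2$, however, it captures only about a third of the area under the speciation part of the error curve, whatever the disorder strength.
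\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model turns noise into a sample gradually, and the coarse features of the sample are settled long before its details. Biroli, Bonnaire, de Bortoli and M\'ezard~\cite{BBBM} called the choice of a class \emph{speciation}. They measured it by cloning: one copies a trajectory at a given time, runs the copies with independent noises, and compares the outputs.

For finitely many classes, speciation is well understood. Li and Chen~\cite{LC} bound the windows in which features of a mixture emerge, and Achilli et al.~\cite{Ach} give a free-entropy criterion for general classes. More recently, Bozorgnia~\cite{Boz} has bounded the agreement of two clones for finitely many separated clusters. Chertkov~\cite{Che} has given exact information identities and approximate decision times for spin glasses of fixed size.

Garnier-Brun, Biroli, M\'ezard and Bouchaud~\cite{GBMB} (GBMB) considered a continuous hierarchy. Their data follow the Gibbs measure of an $N$-dimensional Gaussian potential with Hurst exponent $H$ and strength $\ts$. They argue that the whole Parisi tree is resolved while the noise precision is $\kappa=s/N$, with $s$ of order one ($s$ is their $\tilde\kappa$). In this regime the replica saddle point does not see the competition between states. A Larkin argument suggests instead that branches at distance $D\sqrt N$ separate at $s\sim\ts D^{-(2-H)}$. For the denoising error they propose a formula that treats the splits of the tree as independent, and their simulations deviate from it near the end of the cascade. We know of no exact or rigorous description of this regime.

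The difficulty is that the noisy point is planted. It is generated from the data, so the posterior is not a Ruelle cascade, and averages involve two partition functions raised to different powers. We merge the two with one auxiliary parameter. What remains is an ordinary reweighted cascade, described by the branching diffusions of M\'ezard and Virasoro~\cite{MV}, Bolthausen and Sznitman~\cite{BS}, and Auffinger and Jagannath~\cite{AJ}. For a tree with one level, the same parameter appears in the Markov--Krein identity for Poisson--Dirichlet means~\cite{TVY}.

\subsection*{The results at a glance: an exactly solvable cascade}
\addcontentsline{toc}{section}{The results at a glance: an exactly solvable cascade}

Let $\mu$ be the equilibrium overlap law, $u$ its distribution function and $q_1$ the top of its support. We prove the following as $N\to\infty$.
\begin{itemize}
\item \emph{Exact law} (Sec.~\ref{sec:law}). The overlap of two clones has law $G_s(q)\mu(\dd q)$, with $G_s$ given by Eq.~\eqref{eq:G2}. A similar formula holds for any number of clones. Both apply to all data whose overlaps converge to a Ruelle cascade, whether or not the potential is Gaussian.
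\item \emph{Rate of decision} (Sec.~\ref{sec:average}). Up to polynomial factors,
\[
G_s(q)\approx\exp\Big(-\frac s2\int_q^{q_1}\min\{1-u(r),\tfrac12\}\,\dd r\Big).
\]
Independent splits would give $\exp(-s(q_1-q)/4)$.
\item \emph{Larkin times} (Sec.~\ref{sec:typical}). In a typical sample at strong disorder, the level at distance $D$ is decided at a sharp threshold. The threshold is $\ts D^{-(2-H)}$ times an explicit random variable.
\item \emph{Denoising error} (Sec.~\ref{sec:error}). We find its limit uniformly in $\kappa$. Its speciation part $\Delta_c$ obeys the sum rule $\frac12\int_0^\infty\Delta_c(s)\,\dd s=\psi(1)-\psi(H/2)$, where $\psi$ is the digamma function.
\end{itemize}

\section{Setting}

\subsection{Cloned trajectories}

Let $P_0$ be a random probability measure on the sphere $|\bx|^2=N$. At time $t=1/(2\kappa)$, the forward process is at $\by=\bx_0+\bz/\sqrt\kappa$, with $\bx_0\sim P_0$ and $\bz$ standard Gaussian. The posterior of $\bx_0$ given $P_0$ and $\by$ is proportional to $\e^{\kappa\by\cdot\bx}P_0(\dd\bx)$. We call its mean $\xhat$ and its covariance $\Chat$.

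Generation with the exact score is the time reversal of the forward process. If a trajectory is cloned at precision $\kappa$, the outputs $\bx^1,\dots,\bx^n$ are therefore independent samples from this posterior. We call them \emph{clones} and write $R=(R_{ab})_{a\ne b}$ for their overlaps $\bx^a\cdot\bx^b/N$. The optimal denoising error is
\[
\Delta_N(\kappa)=N^{-1}\E|\bx_0-\xhat|^2=1-\E R_{12},
\]
where $\E$ includes the disorder. It is non-increasing in $\kappa$.

It is useful to write these averages in a form that does not involve $N$. Let $\rho$ be a probability measure on the unit ball of a separable Hilbert space, and let $g$ be the centred Gaussian field with covariance $h\cdot h'$. For a bounded function $F$ of the overlaps $h^a\cdot h^b$, $1\le a<b\le n$, set
\begin{equation}\label{eq:Pi}
\begin{gathered}
L(h)=\e^{\sqrt s\,g(h)-s|h|^2/2},\qquad Z=\int L\,\dd\rho,\qquad
Z_F=\int F\prod_{a=1}^nL(h^a)\,\dd\rho^{\otimes n},\\
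\Pi_s^\rho(F)=\E_g\big[Z_F/Z^{n-1}\big].
\end{gathered}
\end{equation}
Take for $\rho$ the law of $\bx_0/\sqrt N$, and $s=N\kappa$. Then $Z$ is the density of $\sqrt\kappa\,\by$ with respect to the standard Gaussian, and the posterior is $L\rho/Z$. So $\Pi_s^\rho(F)$ is the mean of $F$ over $n$ clones at fixed disorder.

\subsection{Ruelle cascades}

Let $\mu$ be a probability measure on $[0,1]$, with $u(q)=\mu([0,q])$ and $q_1=\max\operatorname{supp}\mu$. The Ruelle cascade of $\mu$ is a random measure $\rho$ with ultrametric support in the sphere $|h|^2=q_1$. We write $\RPC_\mu$ for the averaged law of the off-diagonal overlaps of independent samples from $\rho$. We use three standard facts.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\RPC_\mu$ is the only law of an overlap array that satisfies the Ghirlanda--Guerra identities and has $R_{12}\sim\mu$. It is weakly continuous in $\mu$. See~\cite{PanU} and~\cite[Ch.~2]{Pan}.
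\item\label{C2} Suppose $0<u(q)<1$, and call \emph{clusters} the classes of the relation $h\cdot h'>q$. Their ranked weights are Poisson--Dirichlet with parameter $u(q)$. That is, $W_k\propto\tau_k^{-1/u(q)}$, where $\tau_1<\tau_2<\cdots$ is a unit Poisson process. The overlap arrays of the normalised clusters $\rho_k$ are i.i.d.\ and independent of $(W_k)$. The overlaps between clusters form an exchangeable array independent of $(W_k)$. If $0<\mu(\{q_1\})<1$, then $\rho$ is atomic, with Poisson--Dirichlet weights of parameter $1-\mu(\{q_1\})$. See~\cite{BS,Pit}.
\item\label{C3} If $g^>$ is centred Gaussian with covariance $(h\cdot h'-q)_+$, where $0\le q\le q_1$, then $\E\log\int\e^{\sqrt s\,g^>}\dd\rho=\frac s2\int_q^{q_1}u$. See~\cite[Chs.~1--3]{Pan}.
\end{enumerate}

\subsection{The data: the long-range model}\label{sec:model}

Fix $0<H<1$ and define $\gamma_j>0$ by
\[
\xi(q)=2^H\ts^2\big[1-(1-q)^H\big]=\sum_{j\ge1}\gamma_j^2q^j .
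\]
Let $\cH_j$ be independent centred Gaussian fields with covariance $N(\bx\cdot\bx'/N)^j$, and let $\omega$ be the uniform probability measure on the sphere. We take $P_0=\e^{\cH}\omega/\cZ$, where
\begin{equation}\label{eq:model}
\cH=\sum_{j\ge1}\gamma_{N,j}\cH_j,\qquad 0\le\gamma_{N,j}\le\gamma_j,\qquad \lim_{N\to\infty}\gamma_{N,j}=\gamma_j .
\end{equation}
For $\gamma_{N,j}=\gamma_j$, the potential $-\cH$ has covariance $\mathrm{const}-\ts^2N^{1-H}|\bx-\bx'|^{2H}$. This is the model of GBMB, with their radius parameter scaled to one. A short-distance cutoff $(|\bx-\bx'|^2+\ell^2)^H$ with $\ell=o(\sqrt N)$ is also covered, since it multiplies $\gamma_j^2$ by $(1+\ell^2/(2N))^{H-j}$. Put
\[
\Delta_1=\big[2^H\ts^2H(1-H)\big]^{-1/H},\qquad q_1=1-\Delta_1,\qquad q_0=\frac1{2-H},\qquad u_1=1-\frac H2 .
\]
We always assume $q_1>q_0$, which is the glassy phase. The \emph{long-range} measure $\mu$ has $u=0$ below $q_0$, $u=1$ from $q_1$ on, and
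\begin{equation}\label{eq:u}
u(q)=u_1\Big(\frac{\Delta_1}{1-q}\Big)^{H/2},\qquad q_0\le q<q_1 .
\end{equation}
On this interval,
\begin{equation}\label{eq:intu}
\int_q^{q_1}u=(1-q)\frac{u(q)}{u_1}-\Delta_1\le2u(q)(q_1-q).
\end{equation}

\begin{proposition}\label{prop:eq}
In the model~\eqref{eq:model}, the overlaps of independent samples from $P_0$ converge in law to $\RPC_\mu$. For $\bx\sim P_0$ and each $j$, $\cH_j(\bx)/N\to\gamma_j(1-\int q^j\dd\mu)$ in $L^1$.
\end{proposition}

Equation~\eqref{eq:u} is the replica solution of~\cite{FS,GBMB}, and Klimovsky~\cite{Kli} studied the free energy of such fields rigorously. The proposition follows from known methods. Since the potential is not smooth, we give the proof in App.~\ref{app:eq}.

\section{The exact law of the cascade}\label{sec:law}

\subsection{A Parisi equation for the clones}

In this section $\mu$ is arbitrary. Let $\Phi$ solve, on $[0,q_1]\times\mathbb R$,
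\begin{equation}\label{eq:pde}
\partial_q\Phi+\frac s2\big(\partial_x^2\Phi+u(q)(\partial_x\Phi)^2\big)=0,\qquad\Phi(q_1,x)=\log(1+\e^x).
\end{equation}
Write $p=\partial_x\Phi$ and $\varsigma(x)=p(q_1,x)=1/(1+\e^{-x})$. Under $\E_x$, let
\begin{equation}\label{eq:sde}
\dd X_q=s\,u(q)\,p(q,X_q)\,\dd q+\sqrt s\,\dd B_q,\qquad X_0=x .
\end{equation}
With $a=s\int_q^{q_1}u$, the substitution $\Phi(q,x)=\frac x2+\log2+\frac a8+\Psi(q,\frac x2+\frac a4)$ turns~\eqref{eq:pde} into the Parisi equation of the Sherrington--Kirkpatrick model, with terminal value $\log\cosh$. The following properties are therefore known~\cite{AC,JT,AJ}:
\begin{itemize}
\item $\Phi\ge0$, $0\le p\le1$ and $0\le\partial_xp\le\frac14$;
\item $\Phi$ and $p$ converge uniformly when $u$ converges in $L^1$;
\item $p(q,X_q)$ is a martingale.
\end{itemize}
By the formulas of It\^o and Girsanov, the law of $X$ on $[0,q]$ has density
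\begin{equation}\label{eq:girsanov}
\exp\int_0^qu(r)\,\dd\Phi(r,Y_r)=\exp\Big(u(q)\Phi(q,Y_q)-\int_{[0,q]}\Phi(r,Y_r)\,\mu(\dd r)\Big)
\end{equation}
with respect to the law of $Y_r=x+\sqrt sB_r$.

Given an ultrametric array $R$, let $X^1,\dots,X^n$ solve~\eqref{eq:sde}, with Brownian motions $B^a$ and $B^b$ that coincide until time $R_{ab}$ and have independent increments afterwards.

\begin{theorem}\label{thm:law}
Let $P_0$ be any sequence of random measures on the sphere whose overlaps converge in law to $\RPC_\mu$, for instance the model~\eqref{eq:model}. Let $n\ge2$ and $N\kappa\to s\in[0,\infty)$. Then the overlaps of $n$ clones converge in law to $G_s(R)\,\RPC_\mu(\dd R)$, where
\begin{equation}\label{eq:Gn}
G_s(R)=(n-1)\,\e^{-sq_1/2}\int_{\mathbb R}\e^{-x}\,\E_x\prod_{a=1}^n\varsigma(X^a_{q_1})\,\dd x .
\end{equation}
In particular, the overlap of two clones converges in law to $G_s(q)\mu(\dd q)$, where
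\begin{equation}\label{eq:G2}
G_s(q)=\e^{-sq_1/2}\int_{\mathbb R}\e^{-x}\,\E_x\big[p(q,X_q)^2\big]\,\dd x .
\end{equation}
\end{theorem}

The proof takes the next two subsections.

\subsection{Pure states are rigid}

GBMB approximate each pure state by its centre. The next lemma shows that, for overlap statistics, this is exact in the limit at every $s$.

\begin{lemma}\label{lem:cont}
Let $\rho^N$ and $\rho$ be random measures on the unit ball, and suppose that the off-diagonal overlaps of $\rho^N$ converge in law to those of $\rho$. Let $s_N\to s$, and let $F$ be bounded and almost surely continuous at the limiting array. Then $\Pi^{\rho^N}_{s_N}(F)\to\Pi^\rho_s(F)$ in law, jointly for finitely many pairs $(s,F)$.
\end{lemma}

\begin{proof}
Draw $h^1,h^2,\dots$ from $\rho^N$, take independent standard Gaussians $\eta_a$, and put
\[
\ell_a=\exp\Big(\sqrt{s_N}\,\big[g(h^a)+\sqrt{1-|h^a|^2}\,\eta_a\big]-\frac{s_N}2\Big).
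\]
Given the samples, the $\log\ell_a$ are Gaussian with mean $-s_N/2$, variance $s_N$ and covariances $s_Nh^a\cdot h^b$. So the overlaps and the $\ell_a$ converge jointly in law.

Given $(\rho^N,g)$, the mean of $\ell_1$ is $Z$ and the mean of $F\ell_1\cdots\ell_n$ is $Z_F$. Averages over $m$ disjoint blocks of samples approximate these means in $L^2$ with error $O(m^{-1/2})$, uniformly in $N$. Hence $(Z,Z_F)$ converges in law. We have $Z>0$ and $|Z_F|/Z^{n-1}\le\|F\|_\infty Z$, and every moment of $Z$ is bounded in $N$. So $\E\,\Pi^{\rho^N}_{s_N}(F)$ converges.

The same argument with several independent copies of $g$ gives convergence of all joint moments of the variables $\Pi$. These variables are bounded, so they converge in law.
\end{proof}

\subsection{Removing the planting}

By Lemma~\ref{lem:cont}, it remains to show that for the cascade $\rho$ of $\mu$ and continuous $F$,
\begin{equation}\label{eq:goal}
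\E\,\Pi_s^\rho(F)=\int F\,G_s\,\dd\RPC_\mu .
\end{equation}
We start from the identity
\[
Z^{1-n}=(n-1)\int_0^\infty(\lambda+Z)^{-n}\,\dd\lambda .
\]
Put $\lambda=\e^{-x-sq_1/2}$, so that $L/\lambda=\e^{x+\sqrt sg}$. Since $\rho$ has mass one, $\lambda+Z=\int(\lambda+L)\,\dd\rho$. Therefore
\[
\frac{L\,\dd\rho}{\lambda+Z}=\varsigma(x+\sqrt sg)\,\dd\tilde\rho_x,
\]
where $\tilde\rho_x$ is the probability measure proportional to $\e^{\Phi(q_1,x+\sqrt sg)}\rho$. By Fubini's theorem,
\begin{equation}\label{eq:unplant}
\E\,\Pi_s^\rho(F)=(n-1)\,\e^{-sq_1/2}\int_{\mathbb R}\dd x\,\e^{-x}\;\E\int F\prod_{a=1}^n\varsigma\big(x+\sqrt sg(h^a)\big)\,\dd\tilde\rho_x^{\otimes n}.
\end{equation}
The inner average is over a cascade reweighted by an independent field, and no planting is left.

Suppose first that $\mu$ has finitely many atoms $r_0<\dots<r_k=q_1$, and let $m_i=u(r_i)$. Then $\rho$ lives on the leaves of a tree of depth $k$. The edges leaving a vertex at depth $i$ carry the points of a Poisson process of intensity $m_iv^{-1-m_i}\dd v$. The weight of a leaf is proportional to the product of the points along its path. The field $x+\sqrt sg$ is a Gaussian branching walk on this tree.

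Up to a factor common to all leaves, the reweighting multiplies the point on an edge by $\e^{\Phi(r_{i+1},y')-\Phi(r_i,y)}$, where $y$ and $y'$ are the values of the walk at its two ends. By the Cole--Hopf solution of~\eqref{eq:pde}, the $m_i$-th moment of this factor given $y$ equals one. Multiplication by such independent marks preserves the Poisson process and tilts the law of the marks by their $m_i$-th power. This is the invariance of~\cite{BS}; see also~\cite[Prop.~3.1 and Lemma~3.2]{AJ}.

Apply it from the root downwards. After relabelling, $\tilde\rho_x$ has the weights of the original cascade. The walk is independent of these weights, and its steps have density $\e^{m_i[\Phi(r_{i+1},y')-\Phi(r_i,y)]}$ with respect to the Gaussian steps. By~\eqref{eq:girsanov}, these are the transitions of $X$. The inner average in~\eqref{eq:unplant} thus equals $\int F\,\E_x\prod_a\varsigma(X^a_{q_1})\,\dd\RPC_\mu$, which gives~\eqref{eq:goal}.

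For general $\mu$, take finitely supported $\mu^k\to\mu$ with the same $q_1$. The left side of~\eqref{eq:goal} converges by~\ref{C1} and Lemma~\ref{lem:cont}. For the right side, let $R^k\to R$ be ultrametric arrays. Their Brownian motions converge in law, so we may couple them to converge uniformly. Gr\"onwall's lemma then gives convergence of the $X^a_{q_1}$. Since $X^a_{q_1}\le x+s+\sqrt sB^a_{q_1}$, the integrand of~\eqref{eq:Gn} is at most $C_s\e^{-|x|}$. So the densities $G_s^k$ are uniformly bounded and $G^k_s(R^k)\to G_s(R)$. With~\ref{C1}, this proves~\eqref{eq:goal}.

Finally, let $n=2$ and $R_{12}=q$. The two diffusions are independent given their common value $X_q$, and the martingale property gives~\eqref{eq:G2}. This proves Theorem~\ref{thm:law}.\qed

\section{When is a level decided?}

\subsection{On average: a change of rate at $u=1/2$}\label{sec:average}

GBMB approximate $G_s(q)$ by $G^\ind(s(q_1-q))$, where
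\begin{equation}\label{eq:Gind}
G^\ind(c)=\E\frac b{\e^b-1}=\e^{-c/2}\int_{\mathbb R}\e^{-y}\big[\E\,\varsigma(y+\sqrt c\,\eta)\big]^2\dd y .
\end{equation}
Here $b\sim\mathcal N(c,2c)$, and $\eta,\eta_1,\eta_2$ denote independent standard Gaussians. The first expression is theirs. To check the second, put $L_i=\e^{\sqrt c\,\eta_i-c/2}$ and $\lambda=\e^{-y-c/2}$. It becomes
\[
\E\int_0^\infty\frac{L_1L_2\,\dd\lambda}{(\lambda+L_1)(\lambda+L_2)}=\E\Big[L_1\frac{\log(L_1/L_2)}{L_1/L_2-1}\Big],
\]
and $\log(L_1/L_2)$ is $\mathcal N(c,2c)$ under the weight $L_1$. Thus independent splits amount to setting $u=0$ in~\eqref{eq:pde} and~\eqref{eq:sde}.

\begin{theorem}\label{thm:rate}
Let $\mu$ be arbitrary, $s\ge0$ and $0\le q<q_1$. Put
\[
c=s(q_1-q),\qquad a=s\int_q^{q_1}u,\qquad J(q)=\frac12\int_q^{q_1}\min\{1-u(r),\tfrac12\}\,\dd r .
\]
Then, with a universal constant $C$,
\begin{align}
G^\ind(c)&\le G_s(q)\le\e^a\Big(G^\ind(c)+\frac{u(q)}{1-u(q)}\Big),\label{eq:compare}\\
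\frac{\e^{-sJ(q)}}{C\sqrt{1+c}}&\le G_s(q)\le\frac{C(1+c)}{1-u(q)}\,\e^{-sJ(q)}.\label{eq:rate}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:rate}. In the long-range model, $Hc/4\le sJ(q)\le c/4$. On average, the level $q$ is therefore decided when $s(q_1-q)$ is of order one, uniformly in $\ts$. Moreover $u_1>1/2$, so $J(q)<(q_1-q)/4$ for every $q<q_1$. As $s\to\infty$, independent splits underestimate $G_s(q)$ by an exponentially large factor at every level. The kink at $u=1/2$ resembles the critical rate in Gallager's random coding exponent~\cite{Gal}, beyond which errors are no longer caused by a single competitor.

\subsection{In a typical sample: the law of the Larkin time}\label{sec:typical}

GBMB point out that, at strong disorder, averages are dominated by rare samples with a balanced split. Their Larkin scale concerns typical samples, to which we now turn.

Take the long-range model and $q\in(q_0,q_1)$. Let $\pi_N(s)$ be the probability, at fixed disorder, that two clones made at $\kappa=s/N$ end with overlap at most $q$. By Lemma~\ref{lem:cont}, the ratio $\pi_N(s)/\pi_N(0)$ converges in law to $\pi(s)/\pi(0)$, where $\pi(s)=\Pi_s^\rho(\mathbf 1\{R_{12}\le q\})$ and $\rho$ is the cascade.

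Cut the cascade at level $q$. Let $f=\log(W_1/W_2)$ be the free-energy gap between its two heaviest clusters, and let $q'\le q$ be their overlap. Define the \emph{Larkin time}
\[
T_q=\frac f{q_1-q'} .
\]
This is the crossing time of GBMB for two rigid states. The next theorem shows that it is the true threshold for the full tree, and gives its law.

\begin{theorem}\label{thm:larkin}
For every $q\in(q_0,q_1)$,
\begin{equation}\label{eq:Tlaw}
\Prob(T_q>s)=\frac1{u(q)}\int_{[0,q]}\e^{-s\,u(q)(q_1-r)}\,\mu(\dd r).
\end{equation}
Fix $H$, and let $\ts$, $q$ and $s$ vary so that $u(q)\to0$ and $s\,u(q)(q_1-q)$ stays bounded. Then
\begin{equation}\label{eq:cutoff}
\frac{\pi(s)}{\pi(0)}-\mathbf 1\{s<T_q\}\longrightarrow0\quad\text{in probability.}
\end{equation}
In the same limit, with $D^2=2(1-q)$ and $D_0^2=2(1-q_0)$,
\begin{equation}\label{eq:Tscale}
T_q\overset{d}{=}(1+o(1))\,\frac{4\sqrt{H(1-H)}}{2-H}\;\ts D^{-(2-H)}\;\mathcal E\,\max\big\{U^{2/H},\,D^2/D_0^2\big\},
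\end{equation}
where $\mathcal E$ is standard exponential and $U$ is an independent uniform variable on $[0,1]$.
\end{theorem}

The proof is in App.~\ref{app:larkin}. The Larkin exponent of GBMB is thus correct, and the prefactor stays random in the limit. At the top of the tree, $D\to D_0$, the onset of speciation is exponentially distributed, with mean proportional to $\ts$. The threshold concerns the ratio in~\eqref{eq:cutoff}; the initial probability $\pi(0)\simeq2\e^{-f}$ is itself small.

\section{The denoising error at all noise levels}\label{sec:error}

In the long-range model, define
\[
\Delta_c(s)=\int(q_1-q)\,G_s(q)\,\mu(\dd q),\qquad
\Delta_c^\ind(s)=\int(q_1-q)\,G^\ind\big(s(q_1-q)\big)\,\mu(\dd q).
\]
The second quantity is the approximation of GBMB. Let $\Delta_{\rm in}(\kappa)=\Delta_1d$, where $d\in(0,1]$ is the unique solution of
\begin{equation}\label{eq:inner}
\kappa\Delta_1=\frac1d-1-\frac{d^{H-1}-1}{1-H}.
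\end{equation}
GBMB derived~\eqref{eq:inner} from a replica ansatz. At high temperature, the posterior overlap at fixed $\kappa$ was studied rigorously in~\cite{HMP} by comparison with a planted model. In the glassy phase we use integration by parts instead. It leaves two possible roots, and the cascade selects the correct one.

\begin{theorem}\label{thm:error}
In the model~\eqref{eq:model}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item As $N\to\infty$,
\[
\sup_{\kappa\ge0}\big|\Delta_N(\kappa)-\Delta_c(N\kappa)-\Delta_{\rm in}(\kappa)\big|\longrightarrow0 .
\]
\item $\Delta_c(s)\ge\Delta_c^\ind(s)$ for all $s$. For fixed $H$, the ratio of the two tends to one whenever $(1+s)\Delta_1\to0$.
\item For every $\ts$ in the glassy phase,
\[
\frac12\int_0^\infty\Delta_c(s)\,\dd s=\psi(1)-\psi(H/2),\qquad
\frac12\int_0^\infty\Delta_c^\ind(s)\,\dd s=\frac{\pi^2}6\Big(1-\frac H2\Big).
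\]
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:error}. Part (ii) justifies independent splits at strong disorder for $s\ll\ts^{2/H}$, that is, well before the end of the cascade. Part (iii) shows that they cannot remain accurate beyond that range. Indeed,
\[
\psi(1)-\psi(1-u_1)=\sum_{k\ge2}\zeta(k)\,u_1^{k-1},
\]
and independent splits give only the first term. For $H=1/2$ the two values are $\pi/2+3\log2\approx3.65$ and $\pi^2/8\approx1.23$. Their ratio diverges as $H\to0$.

\section{Discussion}

The averaged overlap statistics of the speciation regime depend on the data only through $\mu$, and they are computed from a single equation in one space dimension. The averaged time $1/(q_1-q)$ and the typical time $1/[u(q)(q_1-q)]$ of GBMB both come out of the same limit object. Near the end of the cascade, where $u$ is not small, the splits interact, and the nonlinear term of~\eqref{eq:pde} changes both the rate of decision and the size of the error.

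Our results concern overlaps and errors. They give no convergence rate in $N$, and they do not address the shape of the foam cells or the cusp of the score correlator, which remain scaling predictions of~\cite{GBMB}.

\appendix

\section{The equilibrium tree: proof of Proposition~\ref{prop:eq}}\label{app:eq}

\paragraph{Free energy.}
For a probability measure $\tilde\mu$ with compact support in $[0,1)$ and distribution function $\tilde u$, put $\tilde\chi(q)=\int_q^1\tilde u$ and
\[
\cP_\xi(\tilde\mu)=\frac12\int_0^1\Big(\xi'(q)\tilde u(q)+\frac1{\tilde\chi(q)}-\frac1{1-q}\Big)\dd q .
\]
For polynomial $\xi$ with non-negative coefficients, the Crisanti--Sommers formula states that $N^{-1}\E\log\cZ\to\inf\cP_\xi$; see~\cite{Tal,Chen} or~\cite[Thm.~1.1]{HS}. Both sides are $1$-Lipschitz in the $\ell^1$ norm of $(\gamma_j^2)$. For the left side this follows from Gaussian interpolation, and for the right side from $\int\xi'\tilde u=\xi(1)-\int\xi\,\dd\tilde\mu$. The formula therefore extends to squared coefficients that converge in $\ell^1$, as in~\eqref{eq:model}. By Gaussian concentration, $N^{-1}\log\cZ$ also converges in probability.

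\paragraph{The minimiser.}
Let $\chi$ correspond to the long-range $\mu$, and put $\Theta(q)=\xi'(q)-\int_0^q\chi^{-2}$. We have
\[
\xi''(q)=\Delta_1^{-H}(1-q)^{H-2},\qquad \xi'(q)=\frac{1-q}{1-H}\,\xi''(q).
\]
Hence $\xi'(q_0)=q_0\xi''(q_0)$, and $\chi^{-2}=\xi''$ on $[q_0,q_1]$. It follows that $\Theta=0$ on $[q_0,q_1]$. Below $q_0$ we have $\Theta'=\xi''-\xi''(q_0)\le0$, so $\Theta\ge0$. Above $q_1$ we have $\Theta'=\xi''-(1-q)^{-2}\le0$, so $\Theta\le0$. Thus $(\tilde u-u)\Theta\ge0$ everywhere, and
\[
2\big(\cP_\xi(\tilde\mu)-\cP_\xi(\mu)\big)=\int_0^1(\tilde u-u)\Theta+\int_0^1\frac{(\tilde\chi-\chi)^2}{\chi^2\tilde\chi}\ge\int_0^1(\tilde\chi-\chi)^2 .
\]
The functions $\tilde\chi$ are concave and $1$-Lipschitz, so every minimising sequence converges weakly to $\mu$.

\paragraph{Overlaps.}
We follow~\cite{PanGG}. Adding $tq^j$ to $\xi$ adds $\frac t2(1-\int q^j\dd\tilde\mu)$ to $\cP_\xi(\tilde\mu)$. By the previous step, near-minimisers tend to $\mu$ as $t\to0$. Hence $\phi(t)=\lim N^{-1}\log\int\e^{\cH+t\cH_j}\dd\omega$ is differentiable at $0$, with $\phi'(0)=\gamma_j(1-\int q^j\dd\mu)$.

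Chernoff's bound under $P_0$ now gives $\cH_j(\bx)/N\to\phi'(0)$ in probability. The convergence holds in $L^1$ because $\max|\cH_j|/N$ is bounded in $L^2$. For a bounded function $F$ of the overlaps of $n$ samples, Gaussian integration by parts gives
\[
\E\Big[F\,\frac{\cH_j(\bx^1)}N\Big]=\gamma_{N,j}\,\E\Big[F\Big(1+\sum_{a=2}^nR_{1a}^j-nR_{1,n+1}^j\Big)\Big].
\]
Let $N\to\infty$ along a subsequence. The case $F=1$ shows that $R_{12}$ has limiting law $\mu$. The general case gives the Ghirlanda--Guerra identities, since every $\gamma_j$ is positive. We conclude by~\ref{C1}.\qed

\section{Bounds on the exact density: proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{Three preliminary inequalities}

We use throughout that, for $\varphi\ge0$,
\[
\e^{-sq_1/2}\int\e^{-x}\,\E\,\varphi(x+\sqrt sB_q)\,\dd x=\e^{-c/2}\int\e^{-y}\varphi(y)\,\dd y .
\]
Since $\Phi\ge0$, the density~\eqref{eq:girsanov} is at most $\e^{u(q)\Phi(q,Y_q)}$. Hence
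\begin{equation}\label{eq:up}
G_s(q)\le\e^{-c/2}\int\e^{-y+u(q)\Phi(q,y)}\,p(q,y)^2\,\dd y .
\end{equation}
The drift of $X$ is non-negative and $p$ is non-decreasing in $x$. By the martingale property, for every $r\in[q,q_1]$,
\begin{equation}\label{eq:low}
G_s(q)\ge\e^{-c/2}\int\e^{-y}\Big[\E\,p\big(r,y+\sqrt{s(r-q)}\,\eta\big)\Big]^2\dd y .
\end{equation}
Finally, put $A_\theta(r)=\frac s2\int_r^{q_1}\max\{u,\theta\}$, so that $sJ(q)=c/2-A_{1/2}(q)$. For $0<\theta\le1$ we claim that
\begin{equation}\label{eq:barrier}
y+A_0(r)\le\Phi(r,y)\le S_\theta\big(y+A_\theta(r)\big),\qquad S_\theta(t)=\theta^{-1}\log(1+\e^{\theta t}).
\end{equation}
By continuity in $u$, it suffices to treat step functions. If $u$ is constant on $[r,r')$, then
\[
\Phi(r,y)=u^{-1}\log\E\exp\big(u\,\Phi(r',y+\sqrt{s(r'-r)}\,\eta)\big),
\]
read as a plain expectation when $u=0$. The lower bound follows by backward induction from $\Phi(q_1,y)\ge y$.

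For the upper bound, replacing $u$ by $m=\max\{u,\theta\}$ can only increase the right side. With exponent $m$, the step maps $S_m(\cdot+A)$ exactly to $S_m(\cdot+A+ms(r'-r)/2)$. Now $S_m$ is non-increasing in $m$, and $m$ does not increase as we go backwards. Induction from $\Phi(q_1,\cdot)=S_1$ gives $\Phi(r,y)\le S_{m(r)}(y+A_\theta(r))$, which implies~\eqref{eq:barrier}.

\subsection{Comparison with independent splits}

From now on $u$ stands for $u(q)$. The lower bound in~\eqref{eq:compare} is~\eqref{eq:low} with $r=q_1$.

For the upper bound, put $p_0(y)=\E\,\varsigma(y+\sqrt c\,\eta)$. The total drift of $X$ on $[q,q_1]$ is at most $a$, so $p(q,y)\le p_0(y+a)$. By~\eqref{eq:barrier} with $\theta=1$, we have $\e^{\Phi(q,y)}\le1+\e^{y+a+c/2}$. Insert both bounds in~\eqref{eq:up}, shift $y$ by $a$, and put $\lambda=\e^{-y-c/2}$. Jensen's inequality gives $p_0(y)\le1/(1+\lambda)$. Therefore
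\[
\e^{-a}G_s(q)\le G^\ind(c)+\int_0^\infty\frac{(1+1/\lambda)^u-1}{(1+\lambda)^2}\,\dd\lambda=G^\ind(c)+\frac u{1-u}.
\]

\subsection{The exponential rate}

For the upper bound in~\eqref{eq:rate}, take $\theta=\max\{u,\frac12+\frac1{2+c}\}$ and $t=y+A_\theta(q)$. By~\eqref{eq:barrier}, $\e^{u\Phi(q,y)}\le2\e^{ut_+}$. Since $\Phi$ is convex and non-negative,
\[
p(q,y)\le\min\{1,\Phi(q,y+1)\}\le\min\{1,2\e^{1+\theta t}\}.
\]
Splitting the integral~\eqref{eq:up} at $t=0$ gives
\[
G_s(q)\le2\,\e^{A_\theta(q)-c/2}\Big(\frac{4\e^2}{2\theta-1}+\frac1{1-u}\Big).
\]
The bound follows, because $A_\theta(q)\le A_{1/2}(q)+\frac12$ and $1/(2\theta-1)\le1+c/2$.

For the lower bound, let $r$ be the first point of $[q,q_1]$ at which $u(r)\ge\frac12$. Put $A=A_0(r)=A_{1/2}(r)$ and $c'=s(r-q)$, so that $A+c'/4=A_{1/2}(q)$. By~\eqref{eq:barrier}, $\Phi(r,-A)\le2\log2$ and $\Phi(r,3-A)\ge3$. Convexity then gives $p(r,y)\ge\frac12$ for $y\ge3-A$. By~\eqref{eq:low},
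\[
G_s(q)\ge\tfrac14\,\e^{A-3-c/2}\,\E\,\e^{\sqrt{c'}\min(\eta_1,\eta_2)}
=\tfrac14\,\e^{-3-sJ(q)}\,\E\,\e^{-\sqrt{c'/2}\,|\eta|}.
\]
The equality uses $2\min(\eta_1,\eta_2)=(\eta_1+\eta_2)-|\eta_1-\eta_2|$, whose two terms are independent. The last expectation is at least a constant times $(1+c)^{-1/2}$.\qed

\section{Typical samples: proof of Theorem~\ref{thm:larkin}}\label{app:larkin}

\paragraph{The law of $T_q$.}
Write $u=u(q)$. By~\ref{C2}, $uf=\log(\tau_2/\tau_1)$ is standard exponential and independent of $q'$. Two samples from $\rho$ fall in different clusters with probability $u$. By the exchangeability and independence in~\ref{C2}, $q'$ therefore has law $\mu(\cdot\mid[0,q])$. In the same way, the overlap of two samples from $\rho_2$ has averaged law $\mu(\cdot\mid(q,q_1])$.

This gives~\eqref{eq:Tlaw}. By~\eqref{eq:u}, the ratio $(1-q)/(1-q')$ has the law of $\max\{U^{2/H},D^2/D_0^2\}$. If $u\to0$, then $\Delta_1/(1-q)\to0$, so $q_1-q'=(1+o(1))(1-q')$. Equation~\eqref{eq:Tscale} now follows from
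\[
u\,(1-q)=\frac{(2-H)D^{2-H}}{4\ts\sqrt{H(1-H)}} .
\]
We also see that $c':=s(q_1-q')=O_{\Prob}(1/u)$. By~\eqref{eq:intu}, $a=s\int_q^{q_1}u(r)\,\dd r$ stays bounded.

\paragraph{Only two clusters matter.}
Put $Z_k=\int L\,\dd\rho_k$, so that $\E_gZ_k=1$ and
\[
\pi(s)=\E_g\sum_{k\ne l}\frac{W_kZ_k\,W_lZ_l}Z .
\]
Let $\epsilon=\sum_{k\ge3}W_k/W_2=\sum_{k\ge3}(\tau_2/\tau_k)^{1/u}$. It tends to zero almost surely as $u\to0$. The terms with an index at least $3$ contribute at most $2W_2\epsilon$ to $\pi(s)$. In the two remaining terms, replace $Z$ by $W_1Z_1+W_2Z_2$. This changes each of them by at most $\sum_{k\ge3}W_kZ_k$. Hence
\begin{equation}\label{eq:two}
\frac{\pi(s)}{2W_2}=\E_g\Big[Z_2\,\varsigma\Big(f+\log\frac{Z_1}{Z_2}\Big)\Big]+O(\epsilon).
\end{equation}
In particular $\pi(0)/(2W_2)\to1$ in probability.

By the Cameron--Martin formula, weighting by $Z_2$ amounts to drawing $h\sim\rho_2$ and adding $\sqrt s\,h\cdot h'$ to $g(h')$. The expectation in~\eqref{eq:two} is therefore $\E_{h,g}\,\varsigma(f-c'+\Lambda_1-\Lambda_2)$, where
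\[
\Lambda_1=\log\int\e^{\sqrt sg(h'-h)}\rho_1(\dd h'),\qquad
\Lambda_2=\log\int\e^{\sqrt sg(h'-h)-s|h'-h|^2/2}\rho_2(\dd h').
\]

\paragraph{Their internal structure is negligible.}
We work under the joint law of $(\rho,h,g)$, and write $\bar h_k$ for the mean of $\rho_k$.

We have $\E\,\e^{\Lambda_2}=1$. Put $v=s\int(q_1-h\cdot h')\rho_2(\dd h')$, whose mean is at most $a/(1-u)$ by the first paragraph. Jensen's inequality gives $\Lambda_2\ge\sqrt sg(\bar h_2-h)-v$, and this Gaussian term has conditional variance at most $2v$. So $\Lambda_2=O_{\Prob}(1)$.

Next, write $\Lambda_1=\sqrt sg(\bar h_1-h)+\Lambda'$. The Gaussian term has conditional variance at most $2c'$, and $\Lambda'\ge0$ by Jensen's inequality. On the first cluster, $g$ has the same increments in law as the field $g^>$ of~\ref{C3}. Hence
\[
\E_g\Lambda'=\E_{g^>}\log\int\e^{\sqrt sg^>}\dd\rho_1\le\E_{g^>}\log\int\e^{\sqrt sg^>}\dd\rho-\log W_1 .
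\]
The first term on the right is non-negative with mean $a/2$, and $W_1\to1$. So $\Lambda'=O_{\Prob}(1)$.

Altogether $\Lambda_1-\Lambda_2=O_{\Prob}(u^{-1/2})$. On the other hand, $f$ is independent of $c'$ and has density at most $u$. Thus $|f-c'|\ge u^{-3/4}$ with probability tending to one. It follows that
\[
\E\big|\varsigma(f-c'+\Lambda_1-\Lambda_2)-\mathbf 1\{f>c'\}\big|\to0 .
\]
Since $f>c'$ means $s<T_q$, this proves~\eqref{eq:cutoff}.\qed

\section{The denoising error: proof of Theorem~\ref{thm:error}}\label{app:error}

In the long-range model, Eq.~\eqref{eq:rate} gives
\begin{equation}\label{eq:crude}
G_s(q)\le C_H(1+c)\,\e^{-Hc/4},\qquad c=s(q_1-q),\quad q<q_1 .
\end{equation}
In particular $\Delta_c(s)\to0$ as $s\to\infty$. We prove (ii), (iii) and (i) in turn.

\subsection{Range of validity of independent splits}

The inequality in (ii) follows from~\eqref{eq:compare}. For the limit, put $\ell=1/(1+s)$, $\delta=q_1-q$ and $\epsilon=(\Delta_1/\ell)^{H/2}\to0$. The levels with $(1-q)/(1-q_0)\in[\ell/2,\ell]$ have $c\le1$, $\delta$ of order $\ell$, and mass of order $\epsilon$. So $\Delta_c^\ind(s)\ge\epsilon\ell/C_H$.

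Fix $K\ge2$ and use $u(q)\le(\Delta_1/\delta)^{H/2}$. There are three ranges.
\begin{itemize}
\item The levels with $\delta\le\ell/K$ contribute at most $C_H\int_{q_1-\ell/K}^{q_1}u\le C_H\epsilon\ell K^{-1/2}$ to $\Delta_c$.
\item Levels with $\delta\ge K\ell$ exist only if $s\ge1$. They have $c\ge K/2$, $\delta\le2c\ell$ and total mass at most $\epsilon$. By~\eqref{eq:crude}, they contribute at most $C_H\epsilon\ell/K$.
\item In between, $c\le K$ and $u(q)\le\epsilon\sqrt K$. By~\eqref{eq:intu} and~\eqref{eq:compare}, $G_s(q)/G^\ind(c)\to1$ uniformly.
\end{itemize}
So $\limsup\Delta_c/\Delta_c^\ind\le1+C_HK^{-1/2}$, and we let $K\to\infty$.

\subsection{The sum rule}

We use the I-MMSE argument of~\cite{GSV} on the cascade $\rho=\sum_\alpha w_\alpha\delta_{h_\alpha}$. Let
\[
I(s)=\E\int L\log(L/Z)\,\dd\rho=sq_1/2-\E[Z\log Z].
\]
Gaussian integration by parts gives $\partial_s\E[Z\log Z]=\frac12\E\,\Pi_s^\rho(R_{12})$. By~\eqref{eq:goal}, $I'=\Delta_c/2$, and clearly $I(0)=0$. By the Cameron--Martin formula,
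\[
I(s)=-\E\sum_\alpha w_\alpha\log(w_\alpha+\Sigma_\alpha),\qquad
\Sigma_\alpha=\sum_{\beta\ne\alpha}w_\beta\,\e^{\sqrt sg(h_\beta-h_\alpha)-s|h_\beta-h_\alpha|^2/2}.
\]
Each term of $\Sigma_\alpha$ has conditional mean $w_\beta$ and tends to zero as $s\to\infty$. So $\Sigma_\alpha\to0$ in probability.

The logarithm lies between $\log w_\alpha$ and $\log(1+\Sigma_\alpha)$, with $\E_g\Sigma_\alpha\le1$. By~\ref{C2}, a size-biased weight $w_\alpha$ has law $\mathrm{Beta}(1-u_1,u_1)$. The logarithm is therefore uniformly integrable, and
\[
I(\infty)=-\E\sum_\alpha w_\alpha\log w_\alpha=\psi(1)-\psi(1-u_1).
\]

For the second formula, the density of $\mathcal N(c,2c)$ at $b$ integrates over $c>0$ to $\min\{1,\e^b\}$. Hence $\int_0^\infty G^\ind=2\int_0^\infty b\,\dd b/(\e^b-1)=\pi^2/3$. It remains to multiply by $\frac12\mu([0,q_1))=u_1/2$.

\subsection{Fixed precision}

We show that $\Delta_N(\kappa)\to\Delta_{\rm in}(\kappa)$ for fixed $\kappa>0$.

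\paragraph{Smoothing.}
Drop the terms $j>j_N$ in~\eqref{eq:model}, where $N\sum_{j>j_N}\gamma_j^2\to0$. By Jensen's inequality, the mean relative entropy of the truncated Gibbs measure with respect to $P_0$ is at most $\frac N2\sum_{j>j_N}\gamma_j^2$. So their total variation distance tends to zero in mean. The optimal error is Lipschitz in this distance, because estimators may be taken in the ball of radius $\sqrt N$. The truncated model still satisfies~\eqref{eq:model}. We may thus assume that $\cH$ is a polynomial, and we write $\xi_N(q)=\sum_j\gamma_{N,j}^2q^j$.

\paragraph{Thermal concentration.}
We have $-\Delta_N'=N^{-1}\E\Tr\Chat^2$~\cite{PP} and $0\le\Delta_N\le1$. On each side of $\kappa$, within distance $N^{-1/2}$, there is therefore a point $\kappa_N$ at which $\E\Tr\Chat^2\le N^{3/2}$. By monotonicity, it suffices to find the limit of $\Delta_N(\kappa_N)$ for such sequences.

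Let $\bx^1,\bx^2,\bx^3$ be clones at precision $\kappa_N$, and let $\bx^4$ be an independent sample from the same $P_0$. Since $\E\|\Chat\|_{\rm op}/N\to0$, each of $R_{12},R_{13},R_{23}$ differs from $|\xhat|^2/N$ by $o(1)$ in $L^2$. For the same reason, $R_{14}-R_{24}\to0$. Also $\by\cdot\bx^a/N\to1$ in $L^2$ for $a\le3$, because $(\bx^a,\by)$ has the law of $(\bx_0,\by)$. Pass to a subsequence along which $(|\xhat|^2/N,R_{14})$ converges in law to some $(Q,Q')$.

\paragraph{Integrability.}
The averaged density of $(\bx^1,\bx^2)$ with respect to $\omega^{\otimes2}$ is
\begin{equation}\label{eq:pair}
\E\,\frac{\e^{\cH(\bx^1)+\cH(\bx^2)}L(\bx^1)L(\bx^2)}{\int\e^{\cH}\dd\omega\,\int\e^{\cH}L\,\dd\omega},\qquad L(\bx)=\e^{\sqrt{\kappa_N}\,\bz\cdot\bx-N\kappa_N/2}.
\end{equation}
Here $\bz$ is standard Gaussian and stands for $\sqrt{\kappa_N}\,\by$, as in~\eqref{eq:Pi}. By Jensen's inequality, the denominator is at least $\exp(2\int\cH\,\dd\omega-N\kappa_N/2)$. So the density is at most $\e^{CN}$.

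Under $\omega^{\otimes2}$, the event $1-|R_{12}|\le\epsilon$ has probability at most $(C\epsilon)^{(N-1)/2}$. It follows that $\E(1-|R_{12}|)^{-2}$ is bounded for large $N$. The case of zero precision gives the same for $R_{14}$. Hence $Q<1$ almost surely. Moreover $|\xi_N'(r)|\le C/(1-|r|)$, and $\xi_N'\to\xi'$ locally uniformly on $(-1,1)$. This justifies the limits taken below.

\paragraph{Two integrations by parts.}
Let $A=A(\bx^1,\bx^2)$ be linear in the Gaussian disorder, with covariance $Nk(\bx)$ with $\cH(\bx)$. For smooth $\varphi$, Gaussian integration by parts in~\eqref{eq:pair} gives
\begin{equation}\label{eq:ibp}
\E\big[\varphi(R_{12})A/N\big]=\E\big[\varphi(R_{12})\big(k(\bx^1)+k(\bx^2)-k(\bx^3)-k(\bx^4)\big)\big].
\end{equation}
First take $A=\cH_j(\bx^1)$. Given the disorder, $\bx^1$ has law $P_0$, so Proposition~\ref{prop:eq} applies to the left side. In the limit we get $\E[\varphi(Q)Q'^j]=\E\varphi(Q)\int q^j\dd\mu$ for all $j$. So $Q'$ has law $\mu$ and is independent of $Q$.

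Next, consider the tangent vector field $\bv=\bx^2-R_{12}\bx^1$ in the variable $\bx^1$. Its divergence on the sphere is $-(N-1)R_{12}$, and $\bv\cdot\nabla R_{12}=1-R_{12}^2$. The divergence theorem gives
\[
\E\Big[\varphi(R_{12})\Big(-R_{12}+\frac{\kappa_N\,\bv\cdot\by}N+\frac{\bv\cdot\nabla\cH(\bx^1)}N\Big)\Big]=O(1/N).
\]
Apply~\eqref{eq:ibp} with $A=\bv\cdot\nabla\cH(\bx^1)$. Then $k(\bx^a)=\xi_N'(R_{1a})(R_{2a}-R_{12}R_{1a})$, with $R_{aa}=1$. Thus $k(\bx^1)=0$, while $k(\bx^2)-k(\bx^3)$ tends to $(1-Q)\xi'(Q)$ and $k(\bx^4)$ tends to $(1-Q)Q'\xi'(Q')$. Since $\varphi$ is arbitrary and $Q'$ is independent of $Q$, almost surely
\[
\frac Q{1-Q}=\kappa+\xi'(Q)-\int q\,\xi'(q)\,\mu(\dd q).
\]
By App.~\ref{app:eq}, the function $q/\chi-\chi\xi'$ vanishes at $q_0$ and has derivative $u\,(q\xi')'$ on $(q_0,q_1)$. Integrating by parts, we find $\int q\xi'\,\dd\mu=\xi'(q_1)-q_1/\Delta_1$. With $M(q)=1/(1-q)-\xi'(q)$, we have shown that
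\begin{equation}\label{eq:M}
M(Q)=M(q_1)+\kappa\quad\text{almost surely.}
\end{equation}
This is~\eqref{eq:inner} with $d=(1-Q)/\Delta_1$.

\paragraph{The cascade selects the root.}
The function $M$ decreases on $[0,q_1]$ and increases strictly to infinity on $[q_1,1)$. It remains to prove that $Q\ge q_1$.

Fix $s>0$. Add independent noise to $\by$ to obtain an observation $\by'$ of precision $s/N$. Let $\xhat'$ be its posterior mean, and let $R_*$ be the overlap of $\bx_0$ with a sample from its posterior. By Theorem~\ref{thm:law}, $\E|R_*-q_1|\to\Delta_c(s)$.

At fixed disorder, the conditional mean of $R_*$ given $(\by,\by')$ is $\xhat\cdot\xhat'/N$, and its conditional mean given $\by'$ is $|\xhat'|^2/N$. Since $|\xhat|^2\ge2\xhat\cdot\xhat'-|\xhat'|^2$, we get $\E(q_1-Q)_+\le3\Delta_c(s)$. Letting $s\to\infty$ gives $Q\ge q_1$. So $Q=1-\Delta_{\rm in}(\kappa)$ for every subsequential limit, and $\Delta_N(\kappa)\to\Delta_{\rm in}(\kappa)$.

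\subsection{Joining the two scales}

The function $\Delta_{\rm in}$ is continuous and decreases from $\Delta_1$ to $0$. Fix a large $S$ and a small $\kappa_0>0$.
\begin{itemize}
\item For $N\kappa\le S$, Theorem~\ref{thm:law} gives $\Delta_N(\kappa)-\Delta_1-\Delta_c(N\kappa)\to0$. The convergence is uniform, since the theorem allows any sequence $N\kappa\to s$. On this range $\Delta_{\rm in}(\kappa)\to\Delta_1$ uniformly.
\item For $\kappa\ge\kappa_0$, the monotone functions $\Delta_N$ converge pointwise to $\Delta_{\rm in}$, hence uniformly. On this range $\Delta_c(N\kappa)\to0$ uniformly.
\item In between, monotonicity gives $\Delta_{\rm in}(\kappa_0)-o(1)\le\Delta_N(\kappa)\le\Delta_1+\Delta_c(S)+o(1)$.
\end{itemize}
The limit superior of the supremum in (i) is therefore at most $\Delta_1-\Delta_{\rm in}(\kappa_0)+\Delta_c(S)$. Letting $\kappa_0\to0$ and $S\to\infty$ completes the proof.\qed

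\end{document}
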